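# The Benefit of Not Decoding in Distributed Similarity Computation

Claude

*Autonomous unpublished manuscript*

*Abstract*—Coded shuffling usually delivers all inputs of a function to one node. If each message is stored at $r$ nodes, this saves at most a factor $r$ in communication. We determine the optimal saving without the delivery requirement, for inner products of disjoint pairs of long vectors over a finite field. With a fixed number of nodes, many pairs, and each vector stored at $r$ random nodes, the saving is asymptotically exactly $\binom{2r-1}{r}$. A simple scheme attains it, and no interactive, nonlinear or randomized broadcast protocol with vanishing error does better. We also consider $K$ disjoint pairs of vectors of length at least $K$ on $n=2K$ nodes, where each node stores each vector with probability $p=\sqrt{c\ln K/n}$. For $1/4<c<1/2$, the optimal number of transmissions is $(1+o(1))/(2p)=K^{1/2+o(1)}$, while uncoded shuffling needs at least $K^{1-c+o(1)}$.

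## I. INTRODUCTION

When data is collected at many nodes without coordination, the inputs of a computation often lie at different nodes, and moving them can dominate the cost. Coded MapReduce reduces this cost by exploiting replication. If each message is stored at $r$ nodes, one broadcast can serve $r$ receivers, and this gain is optimal for delivering messages [2], [3].

Song, Srinivasavaradhan and Fragouli [1] studied random placement for functions of two messages, with similarity search as their motivating task. They let the system choose which node evaluates each function, and found a threshold on the storage probability above which no shuffling is needed. Below the threshold, they concluded that linear coding saves at most a constant factor.

These limits assume that some node recovers all inputs of a function, or intermediate values computed from each input separately. A similarity score, however, is a single number. We ask how much communication is needed when only that number is wanted.

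Consider four nodes and six vectors, where $b_{ij}$ is stored at nodes $i$ and $j$. We want $\langle b_{34},b_{12}\rangle$, $\langle b_{24},b_{13}\rangle$ and $\langle b_{23},b_{14}\rangle$, none of which is available at a single node. Node 1 broadcasts $z=b_{12}+b_{13}+b_{14}$. Nobody can decode a new vector from $z$. Nevertheless,
$$\langle b_{34},b_{12}\rangle=\langle b_{34},z-b_{13}\rangle-\langle b_{34},b_{14}\rangle .$$
Node 3 can compute the first term and node 4 the second, and each announces one symbol. The other two products follow in the same way. One long transmission has served three functions, although $r=2$.

We show that this gain grows exponentially with $r$, and we find its exact limit. For disjoint pairs of long vectors on a fixed set of nodes, the optimal gain tends to $\binom{2r-1}{r}$ as the number of pairs grows. For $r=3,4,5$ this is $10$, $35$ and $126$. The result extends to every independent placement of messages that treats the nodes symmetrically. The lower bound holds for arbitrary placements and arbitrary protocols.

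We then turn to the scaling of [1], where the number of nodes grows with the number of functions. In a range of storage probabilities below the threshold, coding saves a polynomial factor, and we determine the optimal cost including its constant.

Section II defines the model. Sections III and IV treat a fixed and a growing number of nodes, respectively. Section V discusses earlier work.

## II. PROBLEM FORMULATION

We write $[y]=\{1,\dots,y\}$. "Almost surely" means with probability tending to 1 over the placement.

There are $n$ nodes and $m$ messages $b_1,\dots,b_m\in\mathbb F_q^L$, with $q$ fixed. Message $j$ is stored at a set $R_j\subseteq[n]$ of *holders*, and $r_j=|R_j|$. The side information of node $i$ is indexed by $S_i=\{j:i\in R_j\}$.

A random placement is *symmetric* if the sets $R_j$ are independent and have a common law that is invariant under permutations of the nodes. There are two main examples:

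- In $B(m,n,p)$, the model of [1], each node stores each message independently with probability $p$.
- Under *$r$-replication*, each $R_j$ is a uniformly random $r$-subset of $[n]$.

There are $K$ functions $\langle b_j,b_{j'}\rangle\in\mathbb F_q$, indexed by distinct pairs $\{j,j'\}$ that are fixed independently of the placement. Each message is an input of at most $\Delta$ functions, so $\Delta=1$ means that the pairs are disjoint. A function is *covered* if $R_j\cap R_{j'}\ne\emptyset$, *lost* if $R_j$ or $R_{j'}$ is empty, and *uncovered* otherwise. Lost functions need not be computed.

A protocol may depend on the placement and may use shared randomness, which can also simulate private randomness. It runs for a bounded number of steps. At each step, the transcript so far and the randomness determine whether to stop and who speaks. The speaker broadcasts one symbol of $\mathbb F_q$, which is an arbitrary function of its messages, the transcript and the randomness. At the end, each function that is not lost is assigned to a node, which outputs a value for it. This assignment may depend on the placement, the randomness and the transcript, and a node may receive any number of functions.

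Let the messages be independent and uniform. The *number of transmissions* $T$ is the expected number of broadcast symbols divided by $L$. We denote by $T^*_\epsilon$ the infimum of $T$ over protocols in which each output is wrong with probability at most $\epsilon$.

All our schemes are correct on every input and make every value known to every node. Our lower bounds allow errors and require each value at only one node.

We use the following benchmark for comparison only. If $a_s$ independent messages are each stored at $s$ nodes and wanted by one other node, a non-interactive shuffle needs at least $\sum_s a_s/s$ transmissions [3, Lemma 1]. So under $r$-replication with $\Delta=1$, delivering the inputs costs at least $1/r$ per uncovered function. Uncoded delivery costs 1.

## III. A FIXED NUMBER OF NODES

For positive integers $s,t$, define
$$G(s,t)=\binom{s+t-1}{\min\{s,t\}}.$$
For a symmetric placement, let $R,R'$ be two independent holder sets and put
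$$\rho=\mathbb E\left[\frac{\mathbf 1\{R,R'\text{ are nonempty and disjoint}\}}{G(|R|,|R'|)}\right].$$

**Theorem 1.** *Fix $n$, $\Delta$ and a symmetric placement. Let $K,L\to\infty$ and $\epsilon=o(1)$, with $\epsilon=0$ allowed. The following hold almost surely.*

*(a) If $\Delta=1$, then $T^*_\epsilon=(\rho+o(1))K$.*

*(b) For every $\Delta$,*
$$\frac{\rho}{2\Delta-1}-o(1)\le \frac{T^*_\epsilon}{K}\le\rho+o(1).$$

*(c) Under $r$-replication,*
$$\frac{T^*_\epsilon}{K}\ge\bigl(1-2(\Delta-1)(2/3)^r\bigr)\rho-o(1).$$

Under $r$-replication,
$$\rho=\frac{\binom{n-r}{r}}{\binom nr}\cdot\frac1{\binom{2r-1}{r}}. \tag{1}$$
The first factor is the probability that a function is uncovered, so the coding gain is $\binom{2r-1}{r}$. By (c), this is nearly exact for any fixed $\Delta$ once $r$ is large.

In $B(m,n,p)$, a given pair of disjoint sets of total size $u$ has probability $p^u(1-p)^{2n-u}$. Also $\binom us/G(s,u-s)=u/\max\{s,u-s\}$. Hence
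$$\rho=(1-p)^n\;\mathbb E\sum_{s=1}^{u-1}\frac{u}{\max\{s,u-s\}},\qquad u\sim\mathrm{Bin}(n,p). \tag{2}$$
For $np\ge2$ this is $\Theta(np(1-p)^n)$.

Theorem 1 follows from Lemma 2 and Theorem 2 below.

### A. The Transmission Scheme

**Lemma 1.** *Let $x_1,\dots,x_g,y_1,\dots,y_g$ be stored vectors of equal length. Suppose that one node holds all the $y_k$, and that for all $k\ne l$ some node holds both $x_k$ and $y_l$. Then all the products $\langle x_k,y_k\rangle$ can be made public by broadcasting one vector and then, for each $k$, at most one symbol from each holder of $x_k$.*

*Proof.* Broadcast $z=\sum_l y_l$. Then
$$\langle x_k,y_k\rangle=\langle x_k,z\rangle-\sum_{l\ne k}\langle x_k,y_l\rangle .$$
Assign each term on the right to a holder of $x_k$ that can compute it. Each holder broadcasts the signed sum of its terms. □

**Lemma 2.** *Under the assumptions of Theorem 1, almost surely $T^*_0\le(\rho+o(1))K$.*

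*Proof.* Make the following choices independently for each uncovered function. Name its inputs $x,y$ so that $|R_x|\le|R_y|$, breaking ties by a fair coin. Choose a sender $i\in R_y$ uniformly. The *class* of the function is $(U,i,s)$, where $U=R_x\cup R_y$ and $s=|R_x|$. Its *type* is $R_x$.

The types in a class are the $s$-subsets of $U\setminus\{i\}$. There are $G(s,|U|-s)$ of them, and by symmetry they are equally likely.

Take functions $k,l$ of the same class and different types. The sets $R_{x_k}$ and $R_{x_l}$ are distinct and have equal size. Therefore $R_{x_k}$ meets $U\setminus R_{x_l}=R_{y_l}$. By Lemma 1, one transmission from node $i$ serves one function of every type in the class. The class thus needs only as many transmissions as there are functions of its most frequent type.

The number of functions of a given class and type is a sum of $K$ indicators. Each is independent of all but at most $2\Delta-2$ others, so the variance is $O(K)$. By Chebyshev's inequality, this number is almost surely
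$$K\Pr\{\text{class }(U,i,s)\}/G(s,|U|-s)+o(K).$$
There are boundedly many classes and types, so summing over classes gives $\rho K+o(K)$ transmissions.

The remaining broadcasts, including one symbol for each covered function, total at most $nK$ symbols. They add $nK/L=o(K)$ to the cost. □

The scheme trades local work for communication, since a function may need up to $G(s,|U|-s)$ vector additions. The limit is approached when all types are well populated. For fixed $r$, there are $\Theta(n^{2r})$ combinations of class and type.

### B. A Lower Bound for All Protocols

Fix any placement and any set $\mathcal E$ of uncovered functions. Call two messages *partners* if they are the inputs of a function in $\mathcal E$. For each $e\in\mathcal E$, fix an order $(j,j')$ of its inputs.

**Definition 1.** *A set $B\subseteq[n]$ separates $e$ if $R_j\subseteq B$ and $R_{j'}\subseteq B^c$. It isolates $e$ if, in addition, no other partner of $j$ has all its holders in $B^c$, and no other partner of $j'$ has all its holders in $B$.*

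Define a random separating set $B_e$ as follows. Draw $v\in[0,1]$ with density proportional to $v^{r_j-1}(1-v)^{r_{j'}-1}$. Start from $R_j$, and add each node outside $R_j\cup R_{j'}$ independently with probability $v$. Let $\pi_e$ be the probability that $B_e$ isolates $e$. If the pairs in $\mathcal E$ are disjoint, then $\pi_e=1$.

**Theorem 2.** *Let $\Lambda=(1-2\epsilon)L-8\log_q(L+1)-6$. For every placement and every $\mathcal E$, a protocol with error at most $\epsilon$ satisfies*
$$T\ge\frac{\Lambda}{L}\sum_{e=(j,j')\in\mathcal E}\frac{\pi_e}{G(r_j,r_{j'})}. \tag{3}$$
*Moreover, if node $i$ sends $t_i$ symbols in expectation, then every uncovered function $\{j,j'\}$ satisfies*
$$\sum_{i\in R_j\cup R_{j'}}t_i\ge\Lambda. \tag{4}$$

The proof has two parts. First, across any separating set, the transcript reveals at least $\Lambda$ symbols of information about the two inputs. Second, we remove nodes one at a time, and count the information about a message when the last holder of its partner is removed. The resulting weight of $B$ equals that of $B^c$, so the contributions of the two inputs can be added. The details are in Appendix A.

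*Proof of Theorem 1.* The upper bounds are Lemma 2. Note that $\Lambda/L\to1$.

For (a), apply (3) to all uncovered functions and use the law of large numbers. For (b), greedily select at least $K/(2\Delta-1)$ disjoint pairs before seeing the placement, and apply (a) to them.

For (c), let $\mathcal E$ consist of all uncovered functions. Condition on the holder sets of an uncovered $e=(j,j')$. The holder set $Z$ of any other message is a uniform $r$-set. Given $|Z\cap(R_j\cup R_{j'})|=t$, the probability that $Z\subseteq B_e^c$ is
$$\frac{\binom rt}{\binom{2r}t}\,\mathbb E(1-v)^{r-t}\le2^{-t}\prod_{l=0}^{r-t-1}\frac{r+l}{2r+l}\le(2/3)^r .$$
The same bound holds for $Z\subseteq B_e$. A union bound over the other functions that use $j$ or $j'$ shows that the conditional mean of $\pi_e$ is at least $1-2(\Delta-1)(2/3)^r$.

The contribution of a function to the sum in (3) lies in $[0,1]$, and is independent of all but boundedly many other contributions. Chebyshev's inequality completes the proof. □

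Theorem 2 also limits designed placements. Suppose that every message has exactly $r$ holders and all nodes store equally many messages. Let the functions form a uniformly random perfect matching of the messages, drawn after the placement. A function is covered with probability at most $r(rm/n-1)/(m-1)\le r^2/n$. For $L\to\infty$ and $\epsilon=o(1)$, (3) then gives
$$\mathbb E\,T^*_\epsilon\ge\bigl(1-r^2/n-o(1)\bigr)K\Big/\binom{2r-1}{r}.$$
When $n\gg r^2$, no such design is appreciably better than random placement.

### C. Other Functions

The number of common friends of two users is an inner product over the integers. The gain remains exponential for such products.

**Corollary 1.** *Let $q$ be prime, let the entries lie in $\{0,\dots,q-1\}$, and let the inner products be taken over the integers. Under $r$-replication and the assumptions of Theorem 1(a), almost surely*
$$\rho-o(1)\le\frac{T^*_\epsilon}{K}\le\Bigl(1+\log_q\binom{2r-1}{r}\Bigr)\rho+o(1).$$

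*Proof.* The integer product determines the product modulo $q$, which gives the lower bound. For the upper bound, run Lemma 2 over the integers. Each entry of a broadcast sum takes at most $q\binom{2r-1}{r}$ values, and each scalar needs $O(\log L)$ symbols. □

The two bounds differ by a factor of at most $2r$. Announcing the squared norms of the vectors extends the upper bound to Euclidean distance and cosine similarity, and, for binary vectors, to Hamming distance and Jaccard similarity.

A cost exponentially small in $r$ is also achievable for all polynomials of bounded degree in a bounded number of messages.

**Theorem 3.** *Fix $n$, $r$ and $d,D\ge2$, and use $r$-replication. Let the $K$ functions be arbitrary polynomials $\mathbb F_q^{dL}\to\mathbb F_q$ of degree at most $D$, on disjoint $d$-tuples of messages. As $K,L\to\infty$, almost surely*
$$\frac{T^*_0}{K}\le d^2\exp\Bigl(-\frac{r}{4(2d)^{D-1}}\Bigr)+o(1).$$

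The proof is in Appendix B. We do not claim that this exponent is optimal.

## IV. A GROWING NUMBER OF NODES

We now use $B(m,n,p)$ with $n$ polynomial in $K$, and take $p$ a constant factor below the threshold $\sqrt{\ln K/n}$ of [1].

**Theorem 4.** *Fix $0<\nu<2$ and $0<c<1$. Let $K\to\infty$ with $\Delta=1$, $m=2K$, $n=K^{\nu+o(1)}$, $p=\sqrt{c\ln K/n}$, $L\ge K$ and $\epsilon=o(1)$. Almost surely, no function is lost, $K^{1-c+o(1)}$ functions are uncovered, and the following hold.*

*(a) If $c\ge(2-\nu)/2$, then $T^*_\epsilon=K^{1-c+o(1)}$.*

*(b) If $(2-\nu)/4<c<(2-\nu)/2$, then $T^*_\epsilon=(1+o(1))/(2p)$.*

*(c) If $c\le(2-\nu)/4$, then $(1-o(1))/(2p)\le T^*_\epsilon\le K^{1-2c+o(1)}$.*

Both $1/p$ and $np$ are $K^{\nu/2+o(1)}$. By Chernoff's bound, almost surely $r_j=(1+o(1))np$ for all $j$, so no function is lost.

Call a function *split* if its holder sets are disjoint. Almost surely, the split functions are exactly the uncovered ones. Functions are split independently with probability $\theta=(1-p^2)^n=K^{-c+o(1)}$. Their number is therefore almost surely $K'=(1+o(1))K\theta$.

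### A. Proof of the Lower Bounds

Let $M$ be the largest number of split functions that have an input at one node. Summing (4) over the uncovered functions gives
$$M\cdot TL\ge K'\Lambda .$$
At a given node, the number of such functions is binomial with mean
$$\mu=2Kp(1-p)(1-p^2)^{n-1}=(2+o(1))pK\theta=K^{1-c-\nu/2+o(1)}.$$

If $c<(2-\nu)/2$, Chernoff's bound and a union bound over the nodes give $M\le(1+o(1))\mu$. Hence $T\ge(1-o(1))/(2p)$. Otherwise they give $M\le K^{o(1)}$, and $T\ge K^{1-c-o(1)}$. □

### B. Proof of the Upper Bounds

For (a), broadcast one input of each uncovered function and then announce all values. This costs at most $K'+1$ transmissions.

For (b) and (c), fix $0<\eta<\nu/2$. Before seeing the placement, divide the functions as evenly as possible into
$$J=\lceil K^{1-2c-\nu/2+\eta}\rceil$$
batches. Each batch has at most $K^{2c+\nu/2-\eta}+1$ functions. In case (b), choose $\eta$ small enough that $J=1$. We show that $(1+o(1))J/(2p)$ transmissions suffice. This proves (b), and it proves (c) because $\eta$ is arbitrary.

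For a message $j$, let $W_j$ be the set of messages $l$ such that $R_l\cap R_j=\emptyset$ and $l$ is an input of another split function in the same batch. Put $Z_j=\bigcup_{l\in W_j}R_l$.

Condition on $R_j$, with $r_j=(1+o(1))np$. An input of another function in the batch belongs to $W_j$ with probability
$$(1-p)^{r_j}(1-p^2)^{n-r_j}=K^{-2c+o(1)},$$
and different functions contribute independently. By Chernoff's bound, almost surely $|W_j|\le K^{\nu/2-\eta+o(1)}$ for all $j$. Consequently, almost surely
$$|R_j\cup Z_j|\le nK^{-\eta/2}\quad\text{for all }j. \tag{5}$$

Call node $i$ a *good sender* for a split function $\{j,j'\}$ if $i\in R_{j'}\setminus Z_j$ or $i\in R_j\setminus Z_{j'}$.

The set $Z_j$ does not depend on $R_{j'}$. Given all other holder sets, and given that the function is split, $R_{j'}$ contains each node outside $R_j$ independently with probability $p$. When the bound in (5) holds for $j$, the size of $R_{j'}\setminus Z_j$ is thus binomial with mean $(1-o(1))np$. The same applies with $j$ and $j'$ exchanged. By Chernoff's bound and a union bound, almost surely every split function has at least $h$ good senders, for an integer $h=(2-o(1))np$.

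Pad the vectors with zeros and cut them into $h$ blocks of length $\lceil L/h\rceil$. Each uncovered function is then a sum of $h$ inner products of blocks. Give these to $h$ distinct good senders. In each block product, call $y$ the block that the sender holds and $x$ the other block.

Consider two block products of one batch that are given to the same node $i$. They come from different functions. Let the $x$-block of the first belong to message $j$, and let the $y$-block of the second belong to message $l$. We have $i\in R_l$ and $i\notin Z_j$. Hence $l\notin W_j$, which means that $R_l\cap R_j\ne\emptyset$.

Lemma 1 therefore applies to all block products of one batch at one node. Since $L\ge K\gg h$, the broadcast sums use at most
$$Jn\lceil L/h\rceil=(1+o(1))JL/(2p)$$
symbols.

Each node adds up its scalar contributions to a function over all blocks before announcing them. The scalars then total at most $3npK'+K=o(L/p)$ symbols, including the values of the covered functions. □

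### C. The Benefit of Not Decoding

For disjoint pairs of long vectors, the results compare with input delivery as follows.

1) With $n$ fixed and $r$-replication, an uncovered function costs 1 with uncoded delivery and at least $1/r$ with coded delivery. Its optimal cost tends to $1/\binom{2r-1}{r}$.

2) With $n=2K$ and $1/2\le c<1$, no protocol improves on $K^{1-c}$ by a polynomial factor.

3) With $n=2K$ and $1/4<c<1/2$, the number of uncovered functions is $K^{1-c+o(1)}$, but the optimal cost stays at $\Theta(\sqrt{K/\log K})$. The gain remains polynomial for $c\le1/4$. The constant-factor limit stated in [1, Theorem 2] therefore does not extend beyond its decoding model.

We do not determine the exponent for $c<(2-\nu)/4$, or the cost of dense workloads such as all pairs.

## V. RELATED WORK

Random placement with flexibly assigned functions of two messages was introduced in [1]. The gain $r$ for delivering intermediate values is due to Li, Maddah-Ali, Yu and Avestimehr [2]. Their converse was extended to general placements and assignments in [3], and [4] gives schemes for such systems. Maheri, Namboodiri and Elia [5] design placements and assignments for functions of $d$ files. In all these works, one node obtains every input or intermediate value of each function that it evaluates.

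The algebraic structure of a function has been used in other models. Examples are linear aggregation in MapReduce [6], retrieval of matrix products from a server that holds all the data [7], and inner products of correlated sources [8]. In number-on-the-forehead communication, XOR combinations are known to reduce the cost of computing several functions together [9], [10]. Overlapping inputs are also a known obstacle to direct-sum lower bounds [11]. We are not aware of an earlier exponential gain for the present problem, or of a matching bound for general protocols.

Several ingredients of our proofs are classical. Expanding a product and giving each term to a party that holds its factors is used in replicated secret sharing [12] and in simultaneous-message protocols [13]. The types in Lemma 2, with the sender removed, form the extremal system of Bollobás's set-pair inequality [14], and (3) is an information-theoretic analogue of that inequality. Lemma 3 below is an entropy form of Lindsey's lemma [15]; the two-party information cost of inner product was studied in [16]. Inequality (7) is standard in information complexity [17], and (8) is a case of the inequality for interactive communication in [18]. Removing nodes one at a time follows [2]. The new step is to condition on messages whose partners have been removed, which lets that recursion work when no message is decoded.

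## APPENDIX A
## PROOF OF THEOREM 2

Entropies are in base $q$.

**Lemma 3.** *Let $X,Y\in\mathbb F_q^L$ be independent, let $a\in\mathbb F_q$, and put $\delta=\Pr\{\langle X,Y\rangle\ne a\}$. Then*
$$H(X)+H(Y)\le(1+2\delta)L+8\log_q(L+1)+4 .$$

*Proof.* On the support of $X$, put $\sigma(x)=\min\{L,\lfloor-\log_q\Pr\{X=x\}\rfloor\}$. Define $\tau(y)$ in the same way for $Y$.

The level set $\{\sigma=s\}$ has at most $q^{s+1}$ elements, and there are at most $L+1$ levels. Hence
$$H(X)\le\mathbb E\sigma+1+\log_q(L+1),$$
and likewise for $Y$.

On $\{\sigma=s\}$, the squared probabilities sum to at most $q^{-s}$. For a nontrivial additive character $\chi$ of $\mathbb F_q$, the matrix $(\chi(\langle x,y\rangle))_{x,y}$ has orthogonal rows and operator norm $q^{L/2}$. Expanding the indicator of $\langle X,Y\rangle=a$ in characters gives
$$\Pr\{\sigma=s,\tau=t,\langle X,Y\rangle=a\}\le\tfrac1q\Pr\{\sigma=s,\tau=t\}+q^{(L-s-t)/2}.$$

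Let $E$ be the event $\sigma+\tau\ge L+6\log_q(L+1)$. Summing over the at most $(L+1)^2$ pairs $(s,t)$ in $E$ gives
$$\Pr\{E\}-\delta\le\tfrac12\Pr\{E\}+\tfrac1{L+1}.$$
Thus $\Pr\{E\}\le2\delta+2/(L+1)$. Since $\sigma+\tau\le2L$ always,
$$\mathbb E(\sigma+\tau)\le L+6\log_q(L+1)+2\delta L+2 .$$
Adding the two entropy bounds proves the lemma. □

Now fix a protocol with transcript $\Pi$. All information quantities below are conditioned on the shared randomness, which we omit from the notation. For $C\subseteq[m]$, write $b_C=(b_j)_{j\in C}$.

The chain rule gives
$$H(\Pi\mid b_C)=\sum_\alpha\Pr\{\Pi\text{ begins with }\alpha\}\,H(\text{next symbol}\mid\Pi\text{ begins with }\alpha,\ b_C), \tag{6}$$
where $\alpha$ ranges over the partial transcripts after which the protocol continues. Each $\alpha$ determines the next speaker, and its term vanishes if $C$ contains that speaker's side information. Each entropy on the right is at most 1, so $H(\Pi)\le TL$.

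The messages are independent. So, if $N\cap C=\emptyset$ and $C_0\subseteq C$, then
$$I(b_N;\Pi\mid b_C)=|N|L-H(b_N\mid\Pi,b_C)\ge\sum_{j\in N}I(b_j;\Pi\mid b_{C_0}). \tag{7}$$

For $B\subseteq[n]$, let $\partial B$ be the set of messages that have holders in both $B$ and $B^c$. Note that $\partial B=\partial B^c$. For $R_j\subseteq B$, define
$$g(j,B)=I(b_j;\Pi\mid b_{\partial B}).$$

**Lemma 4.** *If $B$ separates an uncovered function $(j,j')$, then $g(j,B)+g(j',B^c)\ge\Lambda$.*

*Proof.* Let $\Pi'$ be $\Pi$ followed by the output for this function. Fix $b_{\partial B}$ and the randomness. Given the earlier symbols, each symbol of $\Pi'$ depends only on messages stored entirely in $B$, or only on messages stored entirely in $B^c$. The inputs that produce a given $\Pi'$ therefore form a product set across these two groups. Hence $b_j$ and $b_{j'}$ are independent given $(\Pi',b_{\partial B})$.

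Apply Lemma 3 to each conditional distribution, with $a$ equal to the output, and average. This gives
$$H(b_j\mid\Pi',b_{\partial B})+H(b_{j'}\mid\Pi',b_{\partial B})\le(1+2\epsilon)L+8\log_q(L+1)+4 .$$
Replacing $\Pi'$ by $\Pi$ increases each entropy by at most 1. Subtracting from $2L$ proves the claim. □

*Proof of (4).* Take $B=R_j$ and $C=[m]\setminus\{j,j'\}$. Lemma 4 and (7) give $\Lambda\le H(\Pi\mid b_C)$. In (6), only speakers in $R_j\cup R_{j'}$ contribute to this entropy, and each of their symbols contributes at most 1. □

*Proof of (3).* For $A\subseteq[n]$, define
$$C(A)=\{j:R_j\not\subseteq A\}\ \cup\ \{j:\text{some partner }j'\text{ of }j\text{ has }R_{j'}\cap A=\emptyset\},$$
and put $F(A)=H(\Pi\mid b_{C(A)})$. Then $F([n])=H(\Pi)\le TL$.

*Step 1: removing a node.* We claim that
$$(|A|-1)F(A)\ge\sum_{i\in A}H(\Pi\mid b_{C(A)\cup S_i}). \tag{8}$$
Expand both sides by (6) and fix $\alpha$. If the speaker is outside $A$, its side information lies in $C(A)$, so all terms vanish. If the speaker is in $A$, its own term on the right vanishes. Each of the other $|A|-1$ terms is at most the corresponding term of $F(A)$, since conditioning reduces entropy. This proves (8).

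For $i\in A$, put $B=A\setminus\{i\}$. Then
$$\partial B\subseteq\{j:R_j\not\subseteq B\}\subseteq C(A)\cup S_i\subseteq C(B).$$
Let $N(B,i)=C(B)\setminus(C(A)\cup S_i)$. Every $j\in N(B,i)$ has $R_j\subseteq B$. By (7),
$$\begin{aligned}H(\Pi\mid b_{C(A)\cup S_i})&=F(B)+I(b_{N(B,i)};\Pi\mid b_{C(A)\cup S_i})\\&\ge F(B)+\sum_{j\in N(B,i)}g(j,B).\end{aligned} \tag{9}$$

*Step 2: summing over sets.* Put
$$\Phi_s=\sum_{|A|=s}F(A),\qquad\Gamma(B)=\sum_{i\notin B}\ \sum_{j\in N(B,i)}g(j,B).$$
Combine (8) and (9), and sum over all $A$ of size $s+1$. For $1\le s\le n-1$, we obtain
$$s\,\Phi_{s+1}\ge(n-s)\Phi_s+\sum_{|B|=s}\Gamma(B).$$
Multiply this by
$$w_s=\frac{(s-1)!\,(n-s-1)!}{(n-1)!}=\int_0^1v^{s-1}(1-v)^{n-s-1}\,dv .$$
Since $sw_s=1/\binom{n-1}{s}$ and $(n-s)w_s=1/\binom{n-1}{s-1}$, the sum over $s$ telescopes. Using $\Phi_1\ge0$, we get
$$TL\ge\Phi_n\ge\sum_{\emptyset\ne B\subsetneq[n]}w_{|B|}\,\Gamma(B). \tag{10}$$

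*Step 3: pairing each set with its complement.* Suppose that $B$ isolates $e=(j,j')$. Then $j\in C(B)$. For each $i\in R_{j'}$, every partner of $j$ has a holder in $B\cup\{i\}$, and $R_j\subseteq B$. Hence $j\in N(B,i)$ for all $i\in R_{j'}$.

It follows that $\Gamma(B)$ contains $r_{j'}$ copies of $g(j,B)$. In the same way, $\Gamma(B^c)$ contains $r_j$ copies of $g(j',B^c)$. No term is used twice, because under isolation a message and a set determine the function.

All terms in (10) are nonnegative, and $w_{|B|}=w_{|B^c|}$. Lemma 4 therefore gives
$$TL\ge\Lambda\sum_{e=(j,j')\in\mathcal E}\min\{r_j,r_{j'}\}\sum_{B\text{ isolates }e}w_{|B|}. \tag{11}$$

Finally, let
$$\beta_e=\int_0^1v^{r_j-1}(1-v)^{r_{j'}-1}\,dv=\frac{(r_j-1)!\,(r_{j'}-1)!}{(r_j+r_{j'}-1)!}.$$
For every $B$ that separates $e$, the definition of $B_e$ gives $\Pr\{B_e=B\}=w_{|B|}/\beta_e$. The inner sum in (11) thus equals $\beta_e\pi_e$. Since $\min\{r_j,r_{j'}\}\,\beta_e=1/G(r_j,r_{j'})$, inequality (11) is (3). □

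## APPENDIX B
## PROOF OF THEOREM 3

For each function, let $U$ be the union of the holder sets of its inputs, so that $|U|\le dr$. Each input chooses one of its holders $i$ uniformly and joins the *pool* $(U,i)$. For $A\subseteq U$, call a message $j$ of this pool *$A$-poor* if $|R_j\cap A|<|A|/(2d)$.

Given $U$, the holder set of an input is a uniform $r$-subset of $U$. Hence $|R_j\cap A|$ is hypergeometric with mean $\mu\ge|A|/d$. Chernoff's bound $\Pr\{X<\mu/2\}\le e^{-\mu/8}$ also holds for hypergeometric variables [19]. So the message is $A$-poor with probability at most $e^{-|A|/(8d)}$. Conditioning on its choice of $i$ multiplies this bound by at most $|U|/r\le d$.

Put $a_0=r/(2d)^{D-2}$ and $\delta=d\,e^{-a_0/(8d)}$. By the law of large numbers, almost surely each pool $P$ contains at most $k_P=\delta|P|+o(K)$ messages that are $A$-poor, for every $A\subseteq U$ with $|A|\ge a_0$.

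Take a uniformly random matrix over $\mathbb F_q$ with $\lceil k_P\rceil+n+1$ rows and with columns indexed by $P$. For each such $A$, the $A$-poor columns are linearly dependent with probability at most $q^{-n-1}$. There are at most $2^n$ sets $A$, so some matrix has independent $A$-poor columns for all of them. Node $i$ broadcasts the linear combinations of the messages of $P$ given by the rows of this matrix. Over all pools, this costs $\delta dK+o(K)$ transmissions.

The broadcast has the following consequence. For any $A\subseteq U$ with $|A|\ge a_0$, every coordinate of a message in the pool equals a public value plus a linear combination of coordinates of pool messages that are not $A$-poor. For an $A$-poor message, this follows by solving the broadcast equations. For any other message it is trivial.

Consider a monomial $\xi_1\cdots\xi_t$ of one of the functions, where $1\le t\le D$. We claim that, for each $s\le t$, the product $\xi_1\cdots\xi_s$ is a sum of terms, each of which is known to every node of some set $A\subseteq U$ with $|A|\ge r/(2d)^{s-1}$.

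For $s=1$, take $A$ to be the holder set of $\xi_1$. For $s<t$, a term comes with a set $A$ of size at least $a_0$. Multiply the term by the expression for $\xi_{s+1}$ that corresponds to $A$. The product with the public value is known to all of $A$. Every other product is known to all of $A\cap R_j$, for a message $j$ that is not $A$-poor, and $|A\cap R_j|\ge|A|/(2d)$. This proves the claim.

All the final sets are nonempty. Each function is therefore a sum of terms that single nodes can compute. Assign each term to one such node, and let each node announce its sum. This adds at most $nK/L=o(K)$ transmissions. The total is $(d\delta+o(1))K$, and $d\delta=d^2\exp\bigl(-r/(4(2d)^{D-1})\bigr)$. □
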